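# HOW MANY RADIATORS PER DEGREE OF FREEDOM CAN BE DIAGNOSED WITHOUT LOCAL MINIMA?

Claude

*Autonomous unpublished manuscript*

**Abstract** - On/off faults in an array of $N$ radiators can be sought by local minimization of a least-squares functional. We ask how large $N$ can be if, with exact data, this functional has no spurious local minimum for any true state. For field data with $n$ real degrees of freedom and arbitrary radiator signatures of equal norm, the largest $N$ lies between about $5n/4$ and $4n$. Suppose instead that up to $k$ radiators may be switched at once, and that each such move changes the data at least as much as a single fault. The largest $N$ is then $\frac n2\log_2k+O(n\log\log k)$, for $4\le k\le n$. For $M$ intensity measurements we prove $N=O(M\log\log M)$, under a visibility condition on single faults. For a half-wavelength line array whose far field is measured on a broadside sector, we find the exact threshold for single switches.

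## 1. INTRODUCTION

Locating the dead elements of an antenna array from its radiated field is a least-squares problem on $\{0,1\}^N$. Castaldi, Pierro and Pinto [1] attacked it with the mean field neural net of Vidyasagar [2]. They argue that the net has a unique equilibrium if its threshold function satisfies a certain hypothesis, and they leave open how to find such a function. Separately, they state that every diagnostic algorithm must fail once $N$ exceeds the number $N_c$ of degrees of freedom of the measured field.

For binary unknowns the second statement cannot hold in general. Blokhuis and Chen [3] showed that the largest family of unit vectors in $\mathbb R^n$ whose subset sums are at mutual distance at least one has $(\frac12+o(1))\,n\log_2n$ members. Exhaustive search can therefore handle unboundedly many radiators per degree of freedom, with no loss of minimum distance.

This suggests a question joining the two statements. *Is there a degrees-of-freedom limit for diagnosis without spurious local minima, valid for every geometry and every choice of weights?*

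Local minima of binary least squares have been studied mainly in multiuser detection. Sun [4, 5] gave sufficient conditions for local search to perform well, and verified them for random signatures at low load. Hatchett and Inoue [6] estimated the mean number of local minima for random signatures. Hassibi et al. [7] related local minima to slow mixing of Markov chain detectors. The best bound we know that covers all designs comes from [3]: if descent always reaches the true state, no wrong state fits the data better than a single error does, so $N\le(\frac12+o(1))\,n\log_2n$ for unit signatures.

In this paper we answer the question for field measurements. For signatures of equal norm, $N\ge4n$ forces a spurious minimum, whereas $N\approx5n/4$ does not (Theorem I). We then allow up to $k$ radiators to be switched at once, assuming that such moves change the data by a definite amount. The limit becomes asymptotically $\frac12\log_2k$ radiators per degree of freedom, and the constant $\frac12$ is sharp (Theorems II and III). The logarithm in [3] is thus paid for by the size of the moves.

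For intensity measurements with visible single faults we obtain a limit that is linear up to a $\log\log$ factor (Theorem IV). For a uniform line array with far-field data on a broadside sector, spurious minima appear before $N-N_c$ exceeds two (Theorem V). A strict spurious minimum traps the net at high gain for every threshold function, so no choice of that function removes the obstruction.

Section 2 fixes the setting. Sections 3 and 4 treat single and multiple switches, Section 5 intensities, and Section 6 the line array. Conclusions are drawn in Section 7. Two auxiliary lemmas are proved in Appendices A and B.

## 2. TRAPS IN LINEAR AND NON-LINEAR ARRAY DIAGNOSTICS

Let $E_i(x_r)\in\mathbb C^3$ be the field of radiator $i$ at measurement point $x_r$, $r=1,\dots,M$, and let $\alpha_r>0$ be the weights. If the true state is $t\in\{0,1\}^N$ and the data are exact, both functionals of [1] have the form
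$$f_t(s)=|y(s)-y(t)|^2 .\tag{1}$$

For field measurements $y(s)=Vs$. The $i$-th column of $V$ is the *signature* $v_i=(\sqrt{\alpha_r}\,E_i(x_r))_r$, regarded as a real vector. We write $G=V^TV$ and denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$, with $\lambda_j=0$ for $j>N$. The rank of $G$ is the number of real degrees of freedom. Our upper bounds need only an approximate rank. Equally fed, equally oriented identical radiators observed in the far field have signatures of equal norm, whatever the weights.

For intensity measurements $y_r(s)=|\sum_is_ie_{ir}|^2$, where $e_{ir}=\alpha_r^{1/4}E_i(x_r)$.

**Definition I** - A state $s\ne t$ is a *$k$-trap* for $t$ if $f_t(s')\ge f_t(s)$ for every $s'$ at Hamming distance between $1$ and $k$ from $s$. It is *strict* if all these inequalities are strict. The array is *$k$-trap-free* if no $t$ has a $k$-trap. We omit $k$ when $k=1$. •

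We write $s^i$ for $s$ with its $i$-th entry switched, and $\sigma_i=2s_i-1$.

Let $H$ be the multilinear polynomial that equals $f_t$ on $\{0,1\}^N$. The net of [1, 2] is
$$\dot u_i+u_i=-\partial_iH(x),\qquad x_i=g(\beta u_i),\tag{2}$$
where $g$ is smooth and increases from $0$ to $1$. Its discrete version replaces $u_i$ by $(1-\Delta)u_i-\Delta\,\partial_iH(x)$, with $0<\Delta\le1$. The next lemma is a form of the familiar correspondence between local minima and high-gain equilibria [2].

**Lemma I** - Suppose $f_t(s^i)>f_t(s)$ for all $i$, and let $B=\{x\in[0,1]^N:|x-s|_\infty\le b\}$ with $b>0$ small enough. For every $g$ there is a $\beta_0$ such that the net has an equilibrium in $B$ for all $\beta\ge\beta_0$. From a nonempty open set of initial potentials, the net stays in $B$ as long as $\beta\ge\beta_0$.

**Proof** - By multilinearity, $-\sigma_i\partial_iH(s)=f_t(s^i)-f_t(s)>0$. For small $b$ there is therefore a $c>0$ with $-\sigma_i\partial_iH>c$ on $B$ for all $i$. Choose $\beta_0$ with $g(-\beta_0c)\le b$ and $g(\beta_0c)\ge1-b$.

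If $\sigma_iu_i>c$ for all $i$, then $x\in B$, and each $\sigma_iu_i$ moves toward a value greater than $c$. This set of potentials is thus invariant. Moreover $x\mapsto(g(-\beta\partial_iH(x)))_i$ maps $B$ into itself, so Brouwer's theorem gives an equilibrium. •

Whenever we produce a strict trap below, the true state also satisfies the hypothesis of Lemma I. The net then has at least two equilibria at high gain, for every $g$.

**Lemma II** - With field data and unit signatures, the array has a trap if and only if some nonzero $z\in\{0,\pm1\}^N$ satisfies
$$z_i(Gz)_i\le\tfrac12\quad\text{whenever }z_i\ne0.\tag{3}$$
Strict inequalities give a strict trap.

**Proof** - Put $z=s-t$. Then $f_t(s^i)-f_t(s)=1-2\sigma_i(Gz)_i$. On the support of $z$ we have $\sigma_i=z_i$. Off the support, the common value $s_i=t_i$ can be chosen so that $\sigma_i(Gz)_i\le0$. •

Summing (3) over the support gives $z^T(2G-I)z\le0$, the quadratic form that appears in [4]. That single inequality does not produce a trap, since all the inequalities (3) must hold together.

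## 3. FIELD MEASUREMENTS - SINGLE SWITCHES

We use the Gaussian pigeonhole argument of discrepancy theory, which goes back to Gluskin (see [8]). We also use Šidák's inequality [9]: a centered Gaussian measure gives an intersection of origin-symmetric slabs at least the product of their measures.

Let $p=0.95449\ldots$ be the probability that a standard normal variable lies in $(-2,2)$, and put
$$\psi(\lambda)=\frac12\left[\ln(1+16\lambda)+\frac{16\lambda}{1+16\lambda}\right].$$

**Lemma III** - If the signatures are unit vectors and there is no strict trap, then
$$\sum_j\psi(\lambda_j)\ge N\ln(2p).\tag{4}$$

**Proof** - Let $P=\{x:|\langle x,v_i\rangle|<1/4\text{ for all }i\}$ and $w_s=V(s-\frac12\mathbf 1)$. If $w_s+P$ meets $w_t+P$ for some $s\neq t$, then $|(G(s-t))_i|<1/2$ for all $i$, and $s$ is a strict trap for $t$. Hence the $2^N$ translates $w_s+P$ are disjoint.

Let $\gamma_0$ and $\gamma$ be the centered Gaussian measures with covariances $I/64$ and $\Gamma=I/64+VV^T/4$. Šidák's inequality gives $\gamma_0(P)\ge p^N$. Since $\Gamma^{-1}\preceq64I$, comparing densities yields
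$$\gamma(P)\ge p^N\prod_j(1+16\lambda_j)^{-1/2}.$$
Since $P=-P$,
$$\gamma(w+P)=e^{-w^T\Gamma^{-1}w/2}\int_P\cosh(w^T\Gamma^{-1}x)\,d\gamma(x)\ge e^{-w^T\Gamma^{-1}w/2}\gamma(P).$$
The average of $w_s^T\Gamma^{-1}w_s$ over all states is
$$\tfrac14\operatorname{tr}(\Gamma^{-1}VV^T)=\sum_j\frac{16\lambda_j}{1+16\lambda_j}.$$
By disjointness and Jensen's inequality,
$$1\ge\sum_s\gamma(w_s+P)\ge(2p)^N\exp\Big(-\sum_j\psi(\lambda_j)\Big).\qquad\bullet$$

**Theorem I** - Consider field data with unit signatures.

i) If $N\ge4n$ and $\sum_{j>n}\lambda_j\le10^{-4}N$, the array has a strict trap. The second condition holds in particular if $\operatorname{rank}G\le n$.

ii) For every $n\ge1$ there is a trap-free family of $n+\lfloor(n-1)/4\rfloor$ unit signatures in $\mathbb R^n$.

**Proof** - i) The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(\lambda)\le16\lambda$. Also $\sum_j\lambda_j=N$. Hence
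$$\sum_j\psi(\lambda_j)\le n\psi(N/n)+0.0016N\le\Big(\frac{\psi(4)}4+0.0016\Big)N<0.6465N.$$
Since $\ln(2p)=0.64657\ldots$, inequality (4) fails.

ii) Take an orthonormal basis $b_0,\dots,b_{n-1}$ and put $q=\lfloor(n-1)/4\rfloor$. If $q\ge1$, add the vectors
$$h_j=a(b_{4j-3}+b_{4j-2}+b_{4j-1}+b_{4j})+c\,b_0,\qquad j=1,\dots,q,$$
where $c=1/(4q)$, $a>0$ and $4a^2+c^2=1$. Note that $a<1/2$.

Let $z\ne0$. If $z$ involves some $b_l$ with $l\ge1$, the left side of (3) at that index is at least $1-a>1/2$. If it involves no such $b_l$ but some $h_j$, the left side at that index is at least $1-c-qc^2>1/2$. Otherwise $z$ involves only $b_0$, and the left side is $1$. Lemma II applies. •

## 4. FIELD MEASUREMENTS - MULTIPLE SWITCHES

Some lower bound on the effect of a move is needed. For instance, the scalars $v_i=3^{-i}$ are trap-free for every $N$, because correcting the largest wrong term always helps.

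**Definition II** - The array is *$(k,\delta)$-resolved* if $|v_i|\le1$ for all $i$, and $|Vz|\ge\delta>0$ for every nonzero $z\in\{0,\pm1\}^N$ with at most $k$ nonzero entries. •

There are now far too many moves for Šidák's inequality to be useful. We control them all through one seminorm. Let $\Pi_A$ be the orthogonal projection onto the span of $\{v_i:i\in A\}$, and put
$$\|x\|_k=\max_{|A|\le k}|\Pi_Ax|.$$

**Lemma IV** - Let $R>0$ and $0<m\le N$. For arbitrary vectors $v_1,\dots,v_N$, a Euclidean ball of radius $R$ can be covered by at most $(39N/m)^{4m/3}$ sets of the form $\{x:\|x-q\|_k\le2R\sqrt{k/m}\}$.

**Proof** - See Appendix A. •

The factor $\sqrt k$ in this lemma is the source of the constant $\frac12$ below.

**Theorem II** - Let $1\le n\le N$ and $K=N/n$. Suppose that the array is $(k,\delta)$-resolved and that $\lambda_{n+1}\le\delta^2/(200kK)$. Then $\{0,1\}^N$ can be partitioned into at most
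$$J=\big(10^3K^2\sqrt k/\delta\big)^n\tag{5}$$
classes such that any two distinct states of one class are strict $k$-traps for each other.

**Proof** - Put $R^2=3n\delta^2/(400k)$ and $\rho^2=3R^2/4$. Split $w_s=V(s-\frac12\mathbf1)$ into its component along the first $n$ singular directions of $V$ and a remainder. The remainder has squared length at most $N\lambda_{n+1}/4\le R^2/4$. The first component lies in an ellipsoid with semiaxes $a_j=\sqrt{N\lambda_j}/2$, $j\le n$.

Choose a maximal $\rho$-separated set in this ellipsoid. The balls of radius $\rho/2$ around its points have disjoint interiors. By comparison of support functions, they lie in the ellipsoid with semiaxes $(2a_j^2+\rho^2/2)^{1/2}$. Comparing volumes and using $\sum_j\lambda_j\le N$, the number of points is at most
$$\prod_{j\le n}\Big(2+\frac{2N\lambda_j}{\rho^2}\Big)^{1/2}\le\Big(2+\frac{2NK}{\rho^2}\Big)^{n/2}\le\big(19K\sqrt k/\delta\big)^n .$$
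The balls of radius $R$ around these points contain all the $w_s$.

Apply Lemma IV to each ball with $m=3n/4$. It is covered by at most $(52K)^n$ sets of $\|\cdot\|_k$-diameter at most $2\delta/5$. Assign each state to one set containing $w_s$. This gives at most $J$ classes.

Let $s\ne t$ lie in one class, and put $w=V(s-t)$. A move of at most $k$ radiators adds to $w$ a vector $u$ with $|u|\ge\delta$ that lies in the span of at most $k$ signatures. Therefore
$$|w+u|^2-|w|^2\ge|u|\,\big(|u|-2\|w\|_k\big)\ge\delta^2/5>0.\qquad\bullet$$

Theorem II also shows that traps are typical when $J\ll2^N$. For $0<\kappa<1$, the classes of size less than $\kappa2^N/J$ contain at most $\kappa2^N$ states in total. Thus all but a fraction $\kappa$ of the true states have at least $\kappa2^N/J-1$ strict $k$-traps.

For the converse we use a quantitative variant of the construction in [3].

**Lemma V** - For $m\ge2$ there are at least $m(\frac12\log_2m-4)$ unit vectors in $\mathbb R^m$ whose nontrivial combinations with coefficients $0,\pm1$ all have length at least one.

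**Proof** - See Appendix B. •

**Theorem III** - Let $N_k(n)$ be the largest size of a $(k,1)$-resolved, $k$-trap-free family of signatures in $\mathbb R^n$. For $4\le k\le n$,
$$N_k(n)=\frac n2\log_2k+O(n\log\log k),\tag{6}$$
with an absolute implied constant.

**Proof** - For the upper bound we may assume $N\ge n$. In a $k$-trap-free array every class of Theorem II is a singleton, so $2^N\le J$. Thus
$$K\le\tfrac12\log_2k+2\log_2K+10,$$
which gives $K\le\frac12\log_2k+O(\log\log k)$.

For the lower bound put $m=\lfloor k/\log_2k\rfloor$ and $b=\max\{0,\lceil m(\frac12\log_2m-4)\rceil\}$. Then $b\le k$. Take $b$ of the vectors of Lemma V, and place $\lfloor n/m\rfloor$ copies of this block in mutually orthogonal subspaces.

The resulting family is $(k,1)$-resolved. Any wrong state is strictly improved by correcting one wrong block, which takes at most $k$ switches. The number of signatures is at least
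$$(n/m-1)\,b\ge n\big(\tfrac12\log_2m-5\big),$$
and $\log_2m\ge\log_2k-\log_2\log_2k-1$. •

## 5. INTENSITY MEASUREMENTS

With intensities, the effect of a switch depends on the current state, so the preceding translation arguments are unavailable. We replace them by a Gibbs distribution centered at a mode of the smoothed data.

Let $D_i(s)\in\mathbb R^M$ be the change in $y$ when radiator $i$ goes from off to on, the other radiators being as in $s$:
$$D_i(s)_r=2\operatorname{Re}\Big\langle\sum_{j\ne i}s_je_{jr},\,e_{ir}\Big\rangle+|e_{ir}|^2.$$
Put $a_r=\max_i|e_{ir}|$, and define a linear map $X:\mathbb R^N\to\mathbb R^{6M}$ by $(Xx)_r=2a_r\sum_jx_je_{jr}$.

Multiplying all weights by a common factor does not affect traps. We may therefore normalize so that
$$|Xx|\le|x|/\sqrt N\ \text{ for all }x,\qquad2^{-N}\sum_s|D_i(s)|^2\le1\ \text{ for all }i.\tag{7}$$
Let $x$ be $s-s'$ with its $i$-th entry set to zero. Then $|D_i(s)-D_i(s')|\le|Xx|$, and so
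$$|D_i(s)-D_i(s')|\le|X(s-s')|+1/\sqrt N.\tag{8}$$

**Definition III** - Under (7), the array has *visibility* $\delta$ if at least half of the states satisfy $|D_i(s)|\ge\delta$ for all $i$. •

In this section we assume visibility $\delta$, with $8/\sqrt N\le\delta\le1$, and
$$N\ge M\,\big[\,42+10\log_2(1/\delta)+\log_2\ln(10N)\,\big].\tag{9}$$
We set $T=\delta^4/(192^2\ln(10N))$ and $\eta=\delta^2/64$.

**Lemma VI** - There are a vector $Y\in\mathbb R^M$, a state $s_0$ with $|D_i(s_0)|\ge\delta$ for all $i$, and a function $\varphi\ge0$ on the states with $|\varphi(s^i)-\varphi(s)|\le\eta$, such that the probability distribution
$$\mu(s)=Z^{-1}e^{-U(s)/T},\qquad U(s)=|y(s)-Y|^2+\varphi(s),$$
has the following properties.

i) Every state has probability at most $1/10$.

ii) For every unit vector $\nu$ and every $a>0$, we have $\mu\{\langle y(s)-Y,\nu\rangle\ge a\}\le e^{-a^2/T}$.

iii) With probability at least $9/10$, we have $|D_i(s)-D_i(s_0)|\le\delta/2$ for all $i$.

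**Proof** - Let $\bar y$ be the mean of $y$ over all states. The Poincaré inequality on the cube bounds the mean of $|y-\bar y|^2$ by the mean of $\frac14\sum_i|D_i|^2$, hence by $N/4$. So a fraction at least $1/2-1/8=3/8$ of the states satisfy both $\min_i|D_i(s)|\ge\delta$ and $|y(s)-\bar y|^2\le2N$. Every state satisfies $|X(s-\frac12\mathbf1)|\le1/2$.

A ball of radius $R$ in $\mathbb R^d$ splits into at most $(1+4R/\rho)^d$ sets of diameter at most $\rho$. Partition the states just selected so that, within a class, $y$ has diameter at most $\sqrt{TN/10}$ and $Xs$ has diameter at most $\delta/4$. The number of classes needed is at most
$$(19/\sqrt T)^M(9/\delta)^{6M}\le\big(2^{31}\delta^{-8}\sqrt{\ln(10N)}\big)^M.$$
Let $\mathcal C$ be a largest class, and pick $s_0\in\mathcal C$. Let $\varphi(s)$ be $\eta$ times the Hamming distance from $s$ to $\mathcal C$. Choose $Y$ to maximize
$$Z(Y)=\sum_s\exp\big(-(|y(s)-Y|^2+\varphi(s))/T\big),$$
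a continuous positive function that vanishes at infinity.

We have $Z\ge Z(y(s_0))\ge|\mathcal C|e^{-N/10}$. By (9),
$$\log_2Z\ge0.855N-1.42-M\big[31+8\log_2(1/\delta)+\tfrac12\log_2\ln(10N)\big]\ge3.4 .$$
Thus $Z\ge10$, and i) follows because $U\ge0$.

By maximality of $Y$,
$$1\ge\frac{Z(Y+a\nu)}{Z(Y)}=\sum_s\mu(s)\exp\frac{2a\langle y(s)-Y,\nu\rangle-a^2}{T}.$$
Markov's inequality gives ii).

The states with $\varphi(s)>TN$ have total probability at most $2^Ne^{-N}/Z\le1/10$. Every other state $s$ is within Hamming distance $TN/\eta$ of $\mathcal C$. By (7) it satisfies
$$|X(s-s_0)|\le\sqrt{T/\eta}+\delta/4\le\delta/24+\delta/4.$$
Now (8) and $1/\sqrt N\le\delta/8$ give iii). •

**Theorem IV** - With intensity data, visibility $\delta\in[8/\sqrt N,1]$ and condition (9), the array has a strict trap.

**Proof** - Call the states described in Lemma VI iii) *regular*. Put $\ell_i=|D_i(s_0)|\ge\delta$ and $\nu_i=D_i(s_0)/\ell_i$. Define
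$$B_i=\{s:|\langle y(s)-Y,\nu_i\rangle|\ge\ell_i/4\},$$
$$A_i=\{s\notin B_i:\ s\text{ is regular and }U(s^i)-U(s)\le\ell_i^2/32\}.$$
By ii), $\mu(B_i)\le2e^{-\ell_i^2/(16T)}$.

If $s\in A_i$, then $\langle D_i(s),\nu_i\rangle\ge\ell_i/2$, so $s^i\in B_i$. Also $\mu(s)\le\mu(s^i)e^{\ell_i^2/(32T)}$. Since $s\mapsto s^i$ is injective, $\mu(A_i)\le2e^{-\ell_i^2/(32T)}$.

The union of all the $A_i$ and $B_i$ thus has probability at most $4Ne^{-\delta^2/(32T)}\le0.4$. Fix a regular state $s$ outside this union. For all $i$,
$$|y(s^i)-Y|^2-|y(s)-Y|^2>\ell_i^2/32-\eta\ge\ell_i^2/64.\tag{10}$$

Put $h_i=y(s^i)-y(s)$, so that $\ell_i/2\le|h_i|\le3\ell_i/2$. Draw $t$ from $\mu$. By ii), each event $\langle y(t)-Y,h_i\rangle\ge\delta|h_i|/192$ has probability at most $1/(10N)$. By i) and iii), some regular $t\ne s$ avoids all $N$ events. For this $t$,
$$2\langle y(t)-Y,h_i\rangle<\ell_i^2/64\quad\text{for all }i.\tag{11}$$
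Finally, $f_t(s^i)-f_t(s)$ equals the left side of (10) minus the left side of (11), and is therefore positive. •

In particular, fix $c>0$ and suppose that the visibility is at least $\max\{8/\sqrt N,(M/N)^c\}$. A trap-free array then has $N=O(M\log\log M)$ as $M\to\infty$.

## 6. THE UNIFORM LINE ARRAY

Consider $N$ isotropic radiators, fed in phase and spaced half a wavelength apart. Their far fields are $e^{\mathrm i\pi j\xi}$, $j=1,\dots,N$, where $\xi$ is the sine of the angle from broadside. Let the complex field be measured on $|\xi|\le\theta$, $0<\theta<1$, with uniform weight in $\xi$. Then $G_{jj}=1$ and
$$G_{jl}=\frac{\sin\pi\theta(j-l)}{\pi\theta(j-l)},\qquad j\ne l .$$
The customary number of degrees of freedom is $N_c=\theta N$. Put
$$\varepsilon=\pi(1-\theta),\qquad F_m=\sum_{j=1}^m\frac{\sin j\varepsilon}{j},\qquad\operatorname{Si}(x)=\int_0^x\frac{\sin u}{u}\,du.$$
The sums $F_m$ tend to $\pi\theta/2$. The next lemma is the classical Gibbs overshoot, in the form we need.

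**Lemma VII** - There is an integer $m$ with $1\le m\le\pi/\varepsilon$ and $F_m>\pi\theta/2$.

**Proof** - If $\varepsilon\ge2\pi/5$, take $m=1$. Indeed $F_1=\sin\pi\theta$, and $\sin x>x/2$ on $(0,3\pi/5]$.

Otherwise take $m=\lfloor\pi/\varepsilon-1/2\rfloor\ge2$, so that $5\pi/7<(m+\frac12)\varepsilon\le\pi$. Then
$$F_m+\frac\varepsilon2=\int_0^\varepsilon\frac{\sin(m+\frac12)x}{2\sin(x/2)}\,dx\ge\operatorname{Si}\big((m+\tfrac12)\varepsilon\big)>\operatorname{Si}(2)>\frac\pi2.\qquad\bullet$$

**Theorem V** - Let $m(\theta)$ be the least $m$ with $F_m\ge\pi\theta/2$.

i) The line array is trap-free if and only if $N\le m(\theta)$.

ii) It has a strict trap whenever $N-N_c\ge2$. As $\theta\to1$, the critical deficit $(1-\theta)\,m(\theta)$ tends to $x_0/\pi=0.613\ldots$, where $x_0\in(0,\pi)$ solves $\operatorname{Si}(x_0)=\pi/2$.

iii) Fix $\theta$, and let the radiators fail independently with a fixed probability in $(0,1)$. The probability that the true state has a strict trap tends to one as $N\to\infty$.

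**Proof** - For $|j-l|=r\ge1$ we have $(-1)^rG_{jl}=-\sin(r\varepsilon)/(\pi\theta r)$. The numbers $\sin(r\varepsilon)/r$ are nonnegative and decreasing for $r\le\pi/\varepsilon$. By Lemma VII, $m(\theta)\le\pi/\varepsilon$.

i) Let $N\le m(\theta)$ and $z\ne0$. At the leftmost index $j$ of the support of $z$,
$$z_j(Gz)_j\ge1-F_{N-1}/(\pi\theta)>1/2 .$$
By Lemma II there is no trap.

Conversely, let $m\le\pi/\varepsilon$ and $N\ge m+1$. Take $z_j=(-1)^j$ on a block of $m+1$ consecutive indices, and $z_j=0$ elsewhere. If $j$ has $a$ elements of the block on its left, then
$$z_j(Gz)_j=1-\frac{F_a+F_{m-a}}{\pi\theta}\le1-\frac{F_m}{\pi\theta}.\tag{12}$$
With $m=m(\theta)$ this gives (3).

ii) If $N-N_c\ge2$, then $N\ge2\pi/\varepsilon\ge m+1$ for the $m$ of Lemma VII, and (12) gives (3) strictly. For $m\varepsilon\le\pi$, comparing the sum with the integral gives $|F_m-\operatorname{Si}(m\varepsilon)|\le\varepsilon$. Since $\operatorname{Si}$ is strictly increasing on $[0,\pi]$, it follows that $\varepsilon\,m(\theta)\to x_0$.

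iii) Use the block with the $m$ of Lemma VII. Since $|G_{jl}|\le1/(\pi\theta|j-l|)$, we have $|(Gz)_j|<1/2$ outside a window around the block whose length $W$ depends only on $\theta$. Switches outside this window raise the functional whatever the true state is there. By the proof of Lemma II, one prescribed pattern of $t$ on the window therefore guarantees a strict trap. This pattern occurs independently, with a fixed positive probability, in each of $\lfloor N/W\rfloor$ disjoint windows. •

These traps need not reflect any loss of identifiability. The same matrix $G$ governs faster-than-Nyquist signaling, where the minimum distance between distinct states is known to remain one for $\theta$ above approximately $0.802$ [12, 13].

## 7. CONCLUSIONS - OPEN PROBLEMS

The degrees-of-freedom count does not limit binary diagnosis in general. For field data with signatures of equal norm it does limit trap-free diagnosis, up to a factor between $5/4$ and $4$. For resolved arrays, exceeding the count by a large factor $K$ requires moves of $4^{K(1+o(1))}$ radiators, and such moves suffice for suitable signatures.

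Our results concern the existence of traps. They do not show that the net, started at the center of the cube with a given annealing schedule, falls into one. The constructions in Theorems I and III prescribe the signatures, and we do not claim that a free-space geometry realizes them. The exact constant in Theorem I remains open, as does the question whether the $\log\log$ term in (9) is needed.

## APPENDIX A - RELEVANT TO LEMMA IV

We combine greedy approximation with quantization at successive scales. Deriving entropy bounds from sparse approximation in this way follows Carl-type inequalities; see Temlyakov [10].

Let $|x|\le R'$ and $L'>0$. We claim that there is an index set $A$ with
$$|A|\le kR'^2/L'^2,\qquad\|x-\Pi_Ax\|_k\le L'.\tag{A1}$$
Start from $A=\emptyset$. As long as some $S$ with $|S|\le k$ has $|\Pi_S(x-\Pi_Ax)|>L'$, replace $A$ by $A\cup S$. Each step increases $|\Pi_Ax|^2$ by
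$$|\Pi_{A\cup S}(x-\Pi_Ax)|^2\ge|\Pi_S(x-\Pi_Ax)|^2>L'^2.$$
There are thus at most $R'^2/L'^2$ steps, which proves (A1).

Now put $R_j=4^{-j}R$, $L_j=2^{-j}R\sqrt{k/m}$ and $m_j=kR_j^2/L_j^2=4^{-j}m$. For each $j$ and $A$, fix an $(R_j/4)$-net, with at most $9^{|A|}$ points, of the ball of radius $R_j$ in the range of $\Pi_A$.

Let $|x_0|\le R$. Given $x_j$ with $|x_j|\le R_j$, apply (A1) with $R_j$ and $L_j$ to obtain a set $A_j$ with $|A_j|\le m_j$. Let $q_j$ be a net point nearest to $\Pi_{A_j}x_j$, and put $x_{j+1}=\Pi_{A_j}x_j-q_j$. Then $|x_{j+1}|\le R_{j+1}$. Once $m_j<1$, the set $A_j$ is empty and $x_{j+1}=0$. Hence
$$\Big\|x_0-\sum_jq_j\Big\|_k=\Big\|\sum_j(x_j-\Pi_{A_j}x_j)\Big\|_k\le\sum_jL_j\le2R\sqrt{k/m}.$$

The number of possible values of $q_j$ is at most
$$\sum_{h\le m_j}\binom Nh9^h\le(9eN/m_j)^{m_j}.$$
Since $\sum_{j\ge0}4^{-j}=4/3$ and $\sum_{j\ge0}j4^{-j}=4/9$, the number of possible centers $\sum_jq_j$ is at most
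$$\big(9e\,4^{1/3}N/m\big)^{4m/3}\le(39N/m)^{4m/3}.\qquad\bullet$$

## APPENDIX B - RELEVANT TO LEMMA V

The layering by powers of two is that of Blokhuis and Chen [3]. We replace their lattice translates by binary codes generated by words of minimum weight (cf. Simonis [11]), which gives an explicit error term.

Let $r\ge0$ be an integer with $d=4^r\le m/2$. Among the binary linear codes of length $m$ that are generated by words of weight $d$ and have no nonzero word of smaller weight, choose a maximal one, $C_r$.

Suppose some word is at distance at least $d$ from $C_r$. Changing one bit at a time, we find a word at distance exactly $d$. Subtracting a nearest codeword gives a word of weight $d$ at distance $d$ from $C_r$. Adjoining it contradicts maximality.

Thus the Hamming balls of radius $d-1$ around $C_r$ cover all words. The binary entropy satisfies $h_2(x)\le2\sqrt x$, so
$$\dim C_r\ge m\,\big(1-h_2(d/m)\big)\ge m\,\big(1-2\sqrt{d/m}\big).$$
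Choose a basis of $C_r$ consisting of words of weight $4^r$. Regard them as real vectors and multiply them by $2^{-r}$, which makes them unit vectors.

There are at least $\frac12\log_2m-\frac12$ admissible values of $r$, and $\sum_r2\sqrt{4^r/m}<3$. Altogether we obtain at least $m(\frac12\log_2m-4)$ vectors.

Let $w$ be a nontrivial combination of them with coefficients $0,\pm1$, and let $r$ be the highest layer used. Then $2^rw$ is an integer vector, congruent modulo $2$ to a nonzero word of $C_r$. It has at least $4^r$ odd entries, so $|w|\ge1$. •

## REFERENCES

1. Castaldi, G., V. Pierro, and I. M. Pinto, "Efficient faulty element diagnostics of large antenna arrays by discrete mean field neural nets," *Progress In Electromagnetics Research*, Vol. 25, 53–76, 2000.
2. Vidyasagar, M., "Minimum-seeking properties of analog neural networks with multilinear objective functions," *IEEE Trans. Automat. Control*, Vol. 40, 1359–1375, 1995.
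3. Blokhuis, A., and H. Chen, "Selectively balancing unit vectors," arXiv:1605.05121.
4. Sun, Y., "A family of likelihood ascent search multiuser detectors: an upper bound of bit error rate and a lower bound of asymptotic multiuser efficiency," arXiv:0711.3869.
5. Sun, Y., "A family of likelihood ascent search multiuser detectors: approach to single-user performance via quasi-large random sequence CDMA," arXiv:0711.3867.
6. Hatchett, J. P. L., and J. Inoue, "Counting solutions for the CDMA multiuser MAP demodulator," arXiv:cond-mat/0701638.
7. Hassibi, B., M. Hansen, A. G. Dimakis, H. A. J. Alshamary, and W. Xu, "Optimized Markov chain Monte Carlo for signal detection in MIMO systems: an analysis of stationary distribution and mixing time," arXiv:1310.7305.
8. Giannopoulos, A. A., "On some vector balancing problems," *Studia Math.*, Vol. 122, 225–234, 1997.
9. Šidák, Z., "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, Vol. 62, 626–633, 1967.
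10. Temlyakov, V., "An inequality for the entropy numbers and its application," arXiv:1301.7624.
11. Simonis, J., "On generator matrices of codes," *IEEE Trans. Inform. Theory*, Vol. 38, 516, 1992.
12. Mazo, J. E., "Faster-than-Nyquist signaling," *Bell Syst. Tech. J.*, Vol. 54, 1451–1462, 1975.
13. Hajela, D., "On computing the minimum distance for faster than Nyquist signaling," *IEEE Trans. Inform. Theory*, Vol. 36, 289–295, 1990.
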